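# Optimal generalisation error of rotation-invariant learning in the noisy hidden manifold model below a sample threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether hidden units improve generalisation in the hidden manifold model. The $p$-dimensional inputs are generated from $d$ Gaussian latent variables by an unknown Gaussian matrix and a bounded, centred activation with a non-zero linear part. Both the inputs and the field of the random linear teacher carry Gaussian noise. The number of samples $n$ grows proportionally to $p$ and $d$, with $n/p$ below an explicit threshold smaller than one.

In this regime we determine the best performance of *all* rotation-invariant learners. These include fully connected networks of any width and depth, trained by stochastic gradient descent from a Gaussian initialisation for any length of time. A Gaussian-process rule built from the Gram matrix is asymptotically optimal, for regression and for classification. For regression the optimal error has a closed form and linear predictors approach it, whereas hidden units attached to single input coordinates do strictly better.

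The proof rests on an information-theoretic Gaussian equivalence: below the threshold, the randomly rotated dataset and its Gaussian equivalent have vanishing relative entropy per entry. For the sign activation, fixed noise and small $d/p$, this equivalence ends at $n\asymp\sqrt{dp}$, up to a logarithmic factor.

## 1 Introduction

A central question of learning theory is how neural networks exploit the structure of their inputs. The hidden manifold model [1] makes the question tractable: inputs are non-linear images of latent Gaussian vectors, and labels depend on the latent vectors alone.

Gerace, Loureiro, Krzakala, Mézard and Zdeborová [2] computed the learning curves of linear predictors in this model. Their calculation uses *Gaussian equivalence*, which replaces the non-linearity by a linear map plus independent noise. They close by asking whether a network with hidden units can do better.

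There is room to do better, because the equivalent noise is really a function of the latent vector. Whether a trained network can use it is much less clear. The usual equivalence theorems concern a bounded number of trained weight vectors, and so do not apply to a wide, deep network trained to convergence.

We avoid analysing the training and use only its symmetry. Gradient descent on a fully connected network does not see the basis in which the inputs are written. We show that, up to a positive sample ratio, forgetting the basis erases the non-Gaussian structure of noisy hidden manifold data to leading order. This answers the question of [2] in that regime, with no restriction on size or computation.

### 1.1 The model

Let $F\in\mathbb R^{d\times p}$ and $\theta\in\mathbb R^d$ have independent standard Gaussian entries. For $\mu=0,1,\dots,n$, draw independent standard Gaussians $c^\mu\in\mathbb R^d$, $z^\mu\in\mathbb R^p$, $\xi^\mu\in\mathbb R$, and set

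$$
x^\mu=\sigma\Big(\frac{F^\top c^\mu}{\sqrt d}\Big)+\sqrt\Delta\,z^\mu,\qquad
\nu_\mu=\frac{c^\mu\cdot\theta}{\sqrt d}+\sqrt\tau\,\xi^\mu ,\qquad \Delta,\tau>0. \tag{1.1}
$$

The labels are $y_\mu=\nu_\mu$ for regression and $y_\mu=\operatorname{sign}\nu_\mu$ for classification. Sample $0$ is the test sample.

The activation is measurable and acts componentwise. With $u\sim\mathcal N(0,1)$ we assume

$$
|\sigma|\le1,\qquad \mathbb E\sigma(u)=0,\qquad \kappa_1:=\mathbb E\,u\sigma(u)\ne0 .
$$

Both $\operatorname{sign}$ and $\operatorname{erf}$ qualify. Put $\kappa^2=\mathbb E\sigma(u)^2$, $\kappa_\star^2=\kappa^2-\kappa_1^2$ and $s^2=\kappa_\star^2+\Delta$. The *Gaussian equivalent model* has the same labels and the inputs

$$
x^\mu=\kappa_1F^\top c^\mu/\sqrt d+s\,z^\mu . \tag{1.2}
$$

All limits are taken with $n/p\to\alpha\in(0,1)$ and $d/p\to\gamma\in(0,\infty)$.

**Learners.** A learner is a measurable, possibly randomised map from $(x^\mu,y_\mu)_{\mu=1}^n$ and $x^0$ to a prediction $\hat y$. It may depend on $\sigma,\Delta,\tau$ and the dimensions, but it is not given $F$ or $\theta$. Its generalisation error $\epsilon_g$ is $\mathbb E(\hat y-y_0)^2$ for regression and $\mathbb P(\hat y\ne y_0)$ for classification. The average is over everything, including $F$ and $\theta$.

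A learner is *rotation-invariant* if the law of $\hat y$ does not change when one orthogonal matrix is applied to all of $x^0,\dots,x^n$.

### 1.2 Contributions and related work

Our optimality results hold under the condition

$$
\alpha\,\kappa^2\big(1+\sqrt{\alpha/\gamma}\big)^2<(1-\alpha)\,\Delta^2 . \tag{1.3}
$$

For every $\gamma$ and $\Delta$ it is satisfied on an interval $0<\alpha<\alpha_0$.

- Under (1.3) we identify an asymptotically optimal rotation-invariant learner. For regression we compute its error and show that no hidden units are needed to approach it (Theorem 1).
- We prove a Gaussian equivalence for the law of the whole rotated dataset, conditionally on the latent points (Theorem 2).
- For regression under (1.3), a locally connected hidden layer strictly beats every rotation-invariant learner (Theorem 3).
- For the sign activation and small $\gamma$, the equivalence of Theorem 2 fails at larger $\alpha$ (Proposition 4).

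The proofs need both noises and condition (1.3). In particular they do not cover the noiseless experiments of [2], or the range $\alpha\ge1$.

**Gaussian equivalence.** It was proved for ridge regression in [3], for convex risks in [4], and for non-convex risks with a fixed number of weight vectors in [5]. Generative models are treated in [6, 7], and the limits of the principle in [8, 9, 10]. These works compare the output of a given procedure on two datasets. Equivalences for Bayes-optimal learning appear in [11, 12], where the inputs are Gaussian and the non-linearity is in the teacher.

**Symmetry.** Rotation invariance has long been used to bound the order of the sample complexity from below [13, 14, 15]. Here it gives the exact asymptotic error.

**Universal phases.** Phases in which an extensive-rank inference problem behaves like a Gaussian one were predicted by methods of statistical physics in [16, 17, 18]. Theorem 2 establishes such a phase for the hidden manifold model. The entropic central limit theorem for non-Gaussian Gram matrices [19] concerns the much smaller range $n^3\ll p$.

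**Tools.** We use Lindeberg's replacement method, the second-moment method for spiked matrices [20, 21], the Wasserstein continuity of entropy [22], and the covariance shrinkage formula of Ledoit and Péché [23]. Transforming the entries before applying a spectral method is an idea from [24, 21].

## 2 Main analytical results

### 2.1 The optimal generalisation error

Let $N=n+1$. Let $X\in\mathbb R^{N\times p}$ and $C\in\mathbb R^{N\times d}$ have rows $x^\mu$ and $c^\mu$, and put

$$
W=XX^\top/p,\qquad Q=CC^\top/d .
$$

The spectrum of $Q$ converges to the Marchenko–Pastur law $\mathrm{MP}_{\alpha/\gamma}$. Let $\rho$ be the probability measure whose Stieltjes transform $m(z)=\int\rho(d\lambda)/(\lambda-z)$ solves

$$
m(z)=\int\frac{\mathrm{MP}_{\alpha/\gamma}(dt)}{(s^2+\kappa_1^2t)\,(1-\alpha-\alpha z\,m(z))-z}.
$$

On the support of $\rho$ define $h$, and then $\epsilon^\star$, by

$$
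h(\lambda)=\frac1{\kappa_1^2}\left(\frac{\lambda}{|1-\alpha-\alpha\lambda\,m(\lambda+i0)|^2}-s^2\right),
\qquad
\epsilon^\star=\left(\int\frac{\rho(d\lambda)}{h(\lambda)+\tau}\right)^{-1}. \tag{2.1}
$$

The function $h$ is continuous and non-negative (Appendix A). We extend it to a bounded, uniformly continuous, non-negative function on $\mathbb R$.

The *spectral Gaussian-process learner* makes the Bayes prediction of $y_0$ from $y_1,\dots,y_n$ under the working hypothesis

$$
\nu\sim\mathcal N(0,\Sigma),\qquad \Sigma=h(W)+\tau I_N . \tag{2.2}
$$

It sees the inputs only through $W$, so it is rotation-invariant.

**Theorem 1.** *Consider the model (1.1) and assume (1.3).*

*(a) For regression and for classification, the error of the spectral Gaussian-process learner exceeds the infimum over all rotation-invariant learners by $o(1)$.*

*(b) For regression, this infimum converges to $\epsilon^\star$.*

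*(c) For regression and every $\eta>0$, there is a polynomial $f$ such that the linear predictor*

$$
\hat y=x^0\cdot\hat w,\qquad \hat w=\tfrac1p\,X_{\rm tr}^\top\, f\big(X_{\rm tr}X_{\rm tr}^\top/p\big)\,y_{\rm tr} \tag{2.3}
$$

*has limiting error at most $\epsilon^\star+\eta$. Here $X_{\rm tr}$ and $y_{\rm tr}$ contain the training samples.*

*For the Gaussian equivalent model (1.2), the same statements hold without (1.3), and with the infimum taken over all learners.*

For regression, then, the best invariant learner on the hidden manifold has exactly the limiting Bayes error of the Gaussian equivalent. For classification we identify an optimal learner but do not give a formula for its error.

**Sketch of the proof.** An invariant learner performs equally well on $Y=XO$, with $O$ a hidden Haar rotation. We show that $\nu$ given $Y$ is close to (2.2).

Theorem 2 below compares entropies in the two models up to $o(p^2)$. This is too coarse for one teacher, whose fields have entropy of order $p$. We therefore label the same inputs with $k=\beta N$ independent teachers, compute their joint entropy in the Gaussian model for small $\beta$, and divide by $k$. Differentiating in $\tau$ turns entropy into Fisher information, which controls the prediction at a single test point. The details are in Appendices C and D.

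### 2.2 Information-theoretic Gaussian equivalence

The equivalence needs no randomness in the latent points. For later use we also allow a *randomised activation* $\sigma(u,\omega)$, where an independent $\omega\sim\mathcal N(0,1)$ is drawn for each entry. We still require $|\sigma|\le1$ and $\mathbb E\sigma=0$, and the constants $\kappa,\kappa_1,\kappa_\star$ now include the average over $\omega$.

**Theorem 2.** *Let $c^0,\dots,c^n$ be deterministic, with $|c^\mu|^2=d$, and let $G=CC^\top/d$. Suppose that $\max_{\mu\ne\mu'}|G_{\mu\mu'}|\to0$, that $\limsup\|G\|\le B$, and that*

$$
\alpha\,\kappa^2B<(1-\alpha)\,\Delta^2. \tag{2.4}
$$

*Let $X$ and $Z$ be the input matrices of (1.1) and (1.2). Let $Y=XO$, where $O$ is an independent Haar matrix in $O(p)$. Then $Y$ and $Z$ can be coupled so that*

$$
\mathbb E\|Y-Z\|_F^2=o(p^2),\qquad\text{and moreover}\qquad \mathrm{KL}\big(\mathrm{Law}(Y)\,\|\,\mathrm{Law}(Z)\big)=o(p^2).
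$$

The mechanism is simple. After the rotation, one column of the noiseless data becomes a rank-one spike whose right singular vector is hidden in $p-N$ dimensions. Under (2.4) the spike is too weak to be detected reliably, and its small effect on the data depends only on its covariance. Replacing the column by a Gaussian one therefore costs $o(1)$ in Wasserstein distance, although the column has norm of order $\sqrt N$. All $p$ replacements together cost $o(p)$. The proof is in Appendix B.

## 3 Applications of the generalisation formula

### 3.1 Fully connected networks

Consider a network that reads its input only through $\Theta x$, where $\Theta$ has any number of rows and is initialised with i.i.d. centred Gaussian entries, independently of the other parameters. The later layers are arbitrary.

Replace every input $x$ by $O^\top x$ and $\Theta$ by $\Theta O$. All activations are unchanged. The gradient with respect to $\Theta$ is multiplied on the right by $O$, and the other gradients are unchanged. By induction, stochastic gradient descent gives the same predictions in both cases, for any loss, batch schedule, step size, momentum and weight decay. Since $\Theta O$ and $\Theta$ have the same initial law, the learner is rotation-invariant [13, 14].

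Theorem 1 thus applies however the width, depth and training time grow with $p$. Under (1.3), such a network cannot asymptotically beat the linear predictors (2.3) in regression, or the Gaussian-process rule (2.2) in classification. Coordinatewise optimisers such as Adam are not invariant and are not covered.

### 3.2 Hidden units: local versus fully connected

Rescaling the inputs does not change $\epsilon^\star$. At fixed $\alpha,\gamma,\tau$ it is therefore a function $\epsilon^\star(r)$ of

$$
r=\kappa_1^2/(\kappa_1^2+s^2).
$$

This is the squared correlation between $u$ and one input coordinate $x=\sigma(u)+\sqrt\Delta z$. Let $r_{\max}=\mathbb E\big[\mathbb E[u\mid x]^2\big]$.

**Theorem 3.** *Consider regression in the model (1.1), with any $\alpha\in(0,1)$.*

*(a) The function $\epsilon^\star$ is strictly decreasing on $(0,1)$, and $r_{\max}>r$.*

*(b) For every $r'\in(r,r_{\max})$ there are a bounded piecewise linear function $T$ and a polynomial $f$ with the following property. Applying $T$ to each input coordinate and then using (2.3) gives a limiting error below $\epsilon^\star(r')$.*

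The predictor in (b) is a two-layer ReLU network with $O(p)$ hidden units, each connected to one coordinate. Under (1.3) it beats all the networks of Section 3.1 by a constant. A sufficiently wide fully connected network can represent this predictor, but no invariant training procedure can match its error.

### 3.3 The phase diagram

For $\sigma=\operatorname{sign}$ and $\Delta=1$, condition (1.3) allows $n\le1.6\,d$ when $d/p=0.1$, and $n\le6.9\,d$ when $d/p=0.01$. As $\gamma\to0$ it becomes

$$
n<(1+o(1))\,(\Delta/\kappa)\sqrt{dp}.
$$

So it covers arbitrarily many samples per latent dimension. For Theorem 2 this scale is nearly optimal.

**Proposition 4.** *In the setting of Theorem 2, drop (2.4), take $\sigma=\operatorname{sign}$, and let $\gamma<\alpha<1$. Then*

$$
\liminf\frac1{p^2}\,\mathrm{KL}\big(\mathrm{Law}(Y)\,\|\,\mathrm{Law}(Z)\big)\ \ge\ \frac{\kappa_\star^4\,(\alpha-\gamma)^2}{24\,s^4}-\gamma\log\frac{e\alpha}{\gamma}.
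$$

Take typical latent points, fixed $\Delta$ and small $\gamma$. The relative entropy per entry then vanishes for $\alpha\le c_1\sqrt\gamma$ and stays positive for $\alpha\ge c_2\sqrt{\gamma\log(1/\gamma)}$, with constants depending on $\Delta$. We do not locate the transition exactly. We also do not prove that invariant learners improve on $\epsilon^\star$ beyond it.

## Appendix

## A Definitions and notations

We write $\|\cdot\|$ for the operator norm, $\mathsf H$ for differential entropy, and $\mathsf W_1,\mathsf W_2$ for Wasserstein distances in the Frobenius norm. The letter $\Gamma$ denotes an independent standard Gaussian matrix. The letter $L$ denotes constants that depend only on the parameters of the model. We put $\tilde W=ZZ^\top/p$.

We use the Gaussian Poincaré and log-Sobolev inequalities, Talagrand's transport inequality for strongly log-concave laws, de Bruijn's identity, and the following published results.

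**(F1)** [25] If $u\sim\mathcal N(0,G)$ with unit variances, $b\ge\|G\|$ and $f_\mu\ge0$, then $\mathbb E\prod_\mu f_\mu(u_\mu)\le\prod_\mu(\mathbb Ef_\mu(u_\mu)^b)^{1/b}$.

**(F2)** [26] Let $g$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment and variance $v>0$. Its total variation distance to the normal law with the same mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla g|^4)^{1/4}(\mathbb E\|\nabla^2g\|^4)^{1/4}/v$.

**(F3)** [23, 27] In the model (1.2), given $C$, the matrix $\tilde W$ is a Gaussian sample covariance matrix with population covariance $s^2I+\kappa_1^2Q$. Its spectrum converges to $\rho$. This law has a density and compact support in $(0,\infty)$, and $h$ is continuous on the support. The Ledoit–Péché theorem gives

$$
\tfrac1N\operatorname{tr}\big[(s^2I+\kappa_1^2Q)f(\tilde W)\big]\to\int\frac{\lambda f(\lambda)\,\rho(d\lambda)}{|1-\alpha-\alpha\lambda m(\lambda+i0)|^2}
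$$

in probability, for $f$ bounded and continuous or the indicator of an interval. Equivalently, $\frac1N\operatorname{tr}Qf(\tilde W)\to\int fh\,d\rho$. Since $Q\succeq0$, it follows that $h\ge0$.

**(F4)** [28] Take $p$ i.i.d. vectors $\phi\in\mathbb R^{N'}$ with $N'/p\to\alpha'$. Suppose that $\mathbb E\phi\phi^\top$ has bounded norm and limiting spectrum $\delta_t$. Suppose also that $\operatorname{Var}(\phi^\top A\phi)=o(p^2)$ whenever $\|A\|$ is bounded. Then the spectrum of their sample covariance converges to $\mathrm{MP}_{\alpha'}$ dilated by $t$.

The next lemma is a version of the argument of [22].

**Lemma A.1.** *Let $A\in\mathbb R^D$ be the sum of a square-integrable vector and an independent $\mathcal N(0,vI)$ vector, and let $q$ be its density. Let $A'$ be square-integrable, and put $e^2=\mathbb E|A'-A|^2$. Then*

$$
\mathsf H(A')-\mathsf H(A)\ \le\ -\mathbb E\langle\nabla\log q(A),A'-A\rangle+\frac{e^2}{2v}\ \le\ e\sqrt{\frac Dv}+\frac{e^2}{2v}.
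$$

*Proof.* We have $\mathsf H(A')\le-\mathbb E\log q(A')$. The function $\log q(a)+|a|^2/2v$ is a log-Laplace transform, hence convex. Its tangent inequality at $A$ gives the first bound. The vector $-v\nabla\log q(A)$ is the conditional mean of the noise, so $\mathbb E|\nabla\log q(A)|^2\le D/v$. This gives the second bound. ∎

## B Gaussian equivalence theorem

### B.1 Proof of Theorem 2

In law, $Y=\Phi O+\sqrt\Delta\,\Gamma$ and $Z=\Psi O+\sqrt\Delta\,\Gamma$. The columns of $\Phi$ and $\Psi$ are i.i.d. copies of

$$
\phi=\big(\sigma(u_\mu,\omega_\mu)\big)_\mu,\qquad \psi=\kappa_1u+\kappa_\star\omega,\qquad u\sim\mathcal N(0,G),\quad\omega\sim\mathcal N(0,I_N).
$$

**Step 1: smoothing and truncation.** Apply the Ornstein–Uhlenbeck semigroup to $\sigma$ for a short time $t$. This preserves $|\sigma|\le1$ and $\mathbb E\sigma=0$, and does not increase $\kappa$. It moves $Y$ and $Z$ in $\mathsf W_2$ by at most $p\,\eta(t)$, where $\eta(t)\to0$ as $t\to0$ uniformly in $p$. We may therefore assume that $\sigma$ has bounded first and second derivatives.

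By (F1), Jensen's inequality in $\omega$ and Hoeffding's lemma,

$$
\mathbb Ee^{a\cdot\phi}\le e^{\|G\||a|^2/2}\qquad(a\in\mathbb R^N). \tag{B.1}
$$

The same bound holds for $\psi$, whose covariance $K_0=\kappa_1^2G+\kappa_\star^2I$ has norm at most $\|G\|$.

Let $\hat\phi$ and $\hat\psi$ be the projections of $\phi$ and $\psi$ onto the ball of radius $\kappa\sqrt N$. We have $\mathbb E|\phi|^2=\kappa^2N$, and $\operatorname{Var}|\phi|=O(1)$ by the Poincaré inequality. Hence $\mathbb E|\phi-\hat\phi|^2=O(1)$, and likewise for $\psi$. Truncating all columns costs $O(\sqrt p)$ in $\mathsf W_2$.

**Step 2: the overlaps have a common limit.** Let $K=\mathbb E\phi\phi^\top$. It has the same diagonal as $K_0$. Off the diagonal, the Hermite expansion gives $|K_{\mu\mu'}-\kappa_1^2G_{\mu\mu'}|\le G_{\mu\mu'}^2$. Thus

$$
\|K-K_0\|_F^2\le\max_{\mu\ne\mu'}G_{\mu\mu'}^2\,\|G\|_F^2=o(N). \tag{B.2}
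$$

It suffices to argue along subsequences, so assume that $\operatorname{tr}K_0^2/N\to v$. Note that $v\ge\kappa^4>0$.

Let $a,b$ be independent, each distributed as $\phi$ or as $\psi$. Then $a\cdot b/\sqrt N$ is centred, and by (B.2) its variance tends to $v$.

As a function of the underlying standard Gaussians, this overlap has a gradient bounded in $L^4$. Each summand involves only the four variables $u_\mu,\omega_\mu,u'_\mu,\omega'_\mu$, and has second derivatives of at most linear growth. The Hessian therefore has operator norm $O(\sqrt{\log N/N})$ in $L^4$. By (F2),

$$
a\cdot b/\sqrt N\Rightarrow\mathcal N(0,v).
$$

The same holds for $\hat a\cdot\hat b/\sqrt N$, because truncation multiplies each vector by $1-o_{\mathbb P}(1)$.

**Step 3: one spike.** Let $o$ be uniform on the unit sphere of a fixed subspace of $\mathbb R^p$ of dimension $p'=p-N$. Let $\mathcal L_a$ be the density of $\hat a\,o^\top+\sqrt\Delta\,\Gamma$ with respect to the law of $\sqrt\Delta\,\Gamma$. Write $\mathbb E_0$ for expectation under the latter law. Gaussian integration gives

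$$
\mathbb E_0[\mathcal L_a\mathcal L_b]=\mathbb E\exp\big((\hat a\cdot\hat b)(o\cdot o')/\Delta\big),
$$

where $o'$ is an independent copy of $o$. By Step 2, and since $\sqrt{p'}\,o\cdot o'\Rightarrow\mathcal N(0,1)$, the exponent has the same limiting law for all choices of $a$ and $b$.

To check uniform integrability, take $q>1$. We use $\mathbb Ee^{t\,o\cdot o'}\le e^{t^2/2p'}$, then $|\hat a\cdot\hat b|\le|\hat a\cdot b|$, and finally (B.1) conditionally on $\hat a$:

$$
\mathbb E\,e^{q(\hat a\cdot\hat b)(o\cdot o')/\Delta}
\le\mathbb E\exp\frac{q^2(\hat a\cdot b)^2}{2p'\Delta^2}
\le\Big(1-\frac{q^2\kappa^2\|G\|N}{p'\Delta^2}\Big)^{-1/2}.
$$

By (2.4) this stays bounded when $q$ is close to $1$. So $\mathbb E_0\mathcal L_\phi^2$, $\mathbb E_0\mathcal L_\phi\mathcal L_\psi$ and $\mathbb E_0\mathcal L_\psi^2$ have the same finite limit, and

$$
\chi_p^2:=\mathbb E_0(\mathcal L_\phi-\mathcal L_\psi)^2\to0 .
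$$

For a 1-Lipschitz function $g$, the Cauchy–Schwarz and Poincaré inequalities give

$$
\big|\mathbb E_0[(g-\mathbb E_0g)(\mathcal L_\phi-\mathcal L_\psi)]\big|\le\sqrt\Delta\,\chi_p .
$$

The two spiked laws are therefore within $\sqrt\Delta\,\chi_p$ in $\mathsf W_1$.

**Step 4: replacing all columns.** Change the columns from $\hat\phi$ to $\hat\psi$ one at a time. At step $j$, let $M$ hold the other $p-1$ columns and have zero as its $j$-th column. The two laws to be compared are those of

$$
MO+\hat a\,(O^\top e_j)^\top+\sqrt\Delta\,\Gamma,\qquad a\in\{\phi,\psi\}.
$$

The rows of $M$ lie in an $N$-dimensional subspace $E$ orthogonal to $e_j$. Condition on $M$ and on the restriction of $O^\top$ to $E$. Then $MO$ is fixed, and $O^\top e_j$ is uniform on the unit sphere of $(O^\top E)^\perp$. By Step 3 this replacement costs at most $\sqrt\Delta\,\chi_p$.

Summing over $j$ gives $\mathsf W_1(Y,Z)=o(p)$. Both matrices have fourth moment $O(p^4)$ in Frobenius norm. Hölder's inequality then gives $\mathbb E\|Y-Z\|_F^2=o(p^2)$ for an optimal $\mathsf W_1$ coupling.

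**Step 5: relative entropy.** Return to the original $\sigma$. Lemma A.1, used in both directions, gives $\mathsf H(Y)=\mathsf H(Z)+o(p^2)$. The log-density $\log q_Z$ of $Z$ is quadratic, with Hessian of norm at most $1/\Delta$. So the coupling gives $-\mathbb E\log q_Z(Y)=\mathsf H(Z)+o(p^2)$. Subtracting the two estimates proves the claim. ∎

### B.2 Random latent points

Return to Gaussian $C$ and assume (1.3). Let $G$ be the Gram matrix of the vectors $c^\mu/|c^\mu|$. In probability, $\|G\|\to(1+\sqrt{\alpha/\gamma})^2$ and the largest off-diagonal entry of $G$ tends to zero.

Rescaling each $c^\mu$ to norm $\sqrt d$ changes $X$ and $Z$ by $o(p^2)$ in mean squared Frobenius norm. This holds because dilations of a bounded function are continuous in Gaussian $L^2$. Theorem 2 thus yields a coupling, with the same $C$ in both models, such that

$$
\mathbb E\|Y-Z\|_F^2=o(p^2). \tag{B.3}
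$$

We draw teachers and label noise independently of this coupling. Given $(C,Y,Z)$, we then have $\nu\sim\mathcal N(0,Q+\tau I)$.

All moments of $\|Q\|$, $\|G\|$ and $\|\tilde W\|$ are bounded, by standard Gaussian estimates. The same is true of $\|W\|$. Indeed, given $C$, the centred columns of $X$ are independent and satisfy (B.1) with $\|G\|+\Delta$ in place of $\|G\|$, so a net argument controls the centred matrix. The conditional mean of each entry in row $\mu$ is $O(|Q_{\mu\mu}-1|)$, so the mean matrix has norm $O(\sqrt p)$ in every $L^q$.

Let $f$ be a polynomial, or bounded and uniformly continuous. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so (B.3) implies

$$
\mathbb E\|f(W)-f(\tilde W)\|_F^2=o(N). \tag{B.4}
$$

Consequently, for both $W$ and $\tilde W$, and in every $L^q$,

$$
\tfrac1N\operatorname{tr}f(W)\to\!\int\! f\,d\rho,\qquad
\tfrac1N\operatorname{tr}Qf(W)\to\!\int\! fh\,d\rho,\qquad
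f(W)_{00}\to\!\int\! f\,d\rho . \tag{B.5}
$$

The first two limits follow from (F3). The third holds for $\tilde W$ because its law is invariant under conjugation. It transfers to $W$ by (B.4) and the exchangeability of the samples.

## C The teacher fields given the inputs

Let $P$ be the conditional law of $\nu$ given $Y$, with density $\pi$, and let $\mathcal G=\mathcal N(0,\Sigma)$. Note that $W=YY^\top/p$ and $\tau I\preceq\Sigma\preceq LI$.

**Proposition C.1.** *Under (1.3), for every $\tau>0$,*

$$
\mathbb E\,\mathrm{KL}(P\|\mathcal G)=o(N),\qquad
\mathbb E|\nabla\log\pi(\nu)+\Sigma^{-1}\nu|^2=o(N),\qquad
\tfrac1N\mathbb E|\nabla\log\pi(\nu)|^2\to1/\epsilon^\star .
$$

*The same holds with $(Z,\tilde W)$ in place of $(Y,W)$, for every $s>0$ and without (1.3).*

*Proof.* Put $S(\tau)=\frac12\int\log\big(2\pi e\,(h+\tau)\big)d\rho$, where $2\pi e$ is the usual numerical constant. By (B.5), the expected cross-entropy of $P$ relative to $\mathcal G$ is $NS(\tau)+o(N)$. The first claim therefore amounts to

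$$
\mathsf H(\nu\mid Y)\ge NS(\tau)-o(N). \tag{C.1}
$$

**Step 1: many teachers.** Fix $0<\beta<\delta<1$ and put $k=\lfloor\beta N\rfloor$. Let $V=V_0+\sqrt\tau\,\Gamma\in\mathbb R^{N\times k}$, where the columns of $V_0$ are i.i.d. $\mathcal N(0,Q)$ given $(C,Y,Z)$.

By subadditivity of entropy, $k\,\mathsf H(\nu\mid Y)\ge\mathsf H(V\mid Y)$. Apply Lemma A.1 and (B.3) to the pair $(Y,V),(Z,V)$ and to the pair $Y,Z$. This gives

$$
k\,\mathsf H(\nu\mid Y)\ge\mathsf H(V\mid Z)-o(p^2). \tag{C.2}
$$

For the Gaussian model, subadditivity alone gives (C.2) with $Z$ in place of $Y$.

**Step 2: mixing nearby singular vectors.** The law of $(Z,V)$ is invariant under $(Z,V)\mapsto(AZA',AV)$ for orthogonal $A$ and $A'$. We can therefore write

$$
Z=U\Lambda\,U'^\top,\qquad V=U\Xi .
$$

Here $\Lambda=\operatorname{diag}(\ell_i)$ contains the ordered singular values. The matrix $U\in O(N)$ and the $p\times N$ frame $U'$ are Haar distributed, independent of each other and of $(\Lambda,\Xi)$.

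For $b\ge0$, let block $b$ consist of the $N_b$ indices with $\ell_i/\sqrt p\in[b\delta,(b+1)\delta)$. Then $N_b/N\to\rho_b$, the $\rho$-mass of the corresponding interval of eigenvalues. Put $\bar\rho_\delta=\max_b\rho_b$. Since $\rho$ has no atoms, $\bar\rho_\delta\to0$ as $\delta\to0$.

Let $R$ be block diagonal with independent Haar blocks, and set

$$
Z^R=UR\,\Lambda\,R^\top U'^\top .
$$

The pair $(UR,U'R)$ is Haar and independent of $(\Lambda,\Xi,R)$. Hence $(Z^R,V)$ has the law of $(Z,UR^\top\Xi)$, and

$$
\mathsf H(Z^R,V)-\mathsf H(Z,V)=\mathsf H(R^\top\Xi\mid\Lambda)-\mathsf H(V\mid Z).
$$

We bound the left side by the first inequality of Lemma A.1. Since $\|Z^R-Z\|_F^2\le\delta^2pN$, the quadratic term is at most $L\delta^2p^2$.

For the linear term, averaging over $R$ replaces $Z^R$ by $\bar Z=U\bar\Lambda U'^\top$, where $\bar\Lambda$ holds the block averages $\bar\ell_i$. As $\bar Z$ is a function of $Z$, the joint score can be replaced by its conditional mean given $Z$. That mean is the score of $Z$, namely

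$$
(D(Z)-Z)/s^2,\qquad D(Z)=\mathbb E\big[\kappa_1CF/\sqrt d\,\big|\,Z\big].
$$

Since $\langle Z,Z-\bar Z\rangle=\|Z-\bar Z\|_F^2\ge0$, the linear term is at most

$$
s^{-2}\,\mathbb E\sum_i D_i\,(\ell_i-\bar\ell_i),\qquad D_i=(U^\top D(Z)U')_{ii}.
$$

The map $D$ is the gradient of a convex function that is invariant under left and right rotations. Its restriction to the singular values is convex and symmetric, so the $D_i$ are ordered like the $\ell_i$. The oscillations of $D_i$ within the blocks therefore add up to at most $2\|D(Z)\|$.

In each block, the numbers $\ell_i-\bar\ell_i$ sum to zero and are bounded by $\delta\sqrt p$. Thus

$$
\sum_iD_i(\ell_i-\bar\ell_i)\le2\delta\sqrt p\,\|D(Z)\|\max_bN_b .
$$

By Jensen's inequality, $\mathbb E\|D(Z)\|^2\le Lp$. We conclude that

$$
\mathsf H(V\mid Z)\ge\mathsf H(R^\top\Xi\mid\Lambda)-L\,\delta(\delta+\bar\rho_\delta)\,p^2-o(p^2). \tag{C.3}
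$$

**Step 3: the mixed fields are nearly Gaussian.** Let $h_b$ be the $\rho$-average of $h$ over block $b$, with $h_b=0$ if $\rho_b=0$. Given $\Lambda$, we couple $R^\top U^\top V_0$ with a Gaussian matrix whose entries are independent and have variance $h_b$ in block $b$.

Let $\Xi_b$ be block $b$ of $U^\top V_0$. Given $(C,Z,U)$, its columns are i.i.d. Gaussian. Their covariance has norm at most $\|Q\|$, and its trace $t_b$ satisfies $t_b/N\to h_b\rho_b$ by (F3).

Suppose that $\rho_b>0$ and $N_b\ge k$. In law, $R_b^\top\Xi_b=H_b(\Xi_b^\top\Xi_b)^{1/2}$, where the $H_b$ are independent Haar frames. The Gaussian block can be written as $\sqrt{h_b}\,H_b(\Gamma_b^\top\Gamma_b)^{1/2}$ with the same frame. Conditionally,

$$
\mathbb E\|(\Xi_b^\top\Xi_b)^{1/2}-\sqrt{t_b}\,I\|_F^2\le\frac{\mathbb E\|\Xi_b^\top\Xi_b-t_bI\|_F^2}{t_b}\le2k^2\|Q\|,
$$

and similarly for $\Gamma_b$. The expected squared distance between the two blocks is thus at most $Lk^2+Lk\,\mathbb E|t_b-h_bN_b|$, which is $Lk^2+o(kN)$.

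A block with $N_b<k$ costs at most $Lk^2$ under any coupling. The blocks with $\rho_b=0$ contain $o(N)$ indices in total, so together they cost $o(kN)$. At most $L/\delta$ blocks have $\rho_b>0$. The total cost is therefore at most $kN(L\beta/\delta+o(1))$.

Add the same noise $\sqrt\tau\,\Gamma$ to both matrices and apply Lemma A.1 conditionally on $\Lambda$:

$$
\frac{\mathsf H(R^\top\Xi\mid\Lambda)}{kN}\ge\frac12\sum_b\rho_b\log\big(2\pi e\,(h_b+\tau)\big)-L\sqrt{\beta/\delta}-o(1).
$$

By Jensen's inequality, the first term on the right is at least $S(\tau)$. Combining this with (C.2) and (C.3),

$$
\liminf\frac{\mathsf H(\nu\mid Y)}N\ge S(\tau)-L\sqrt{\beta/\delta}-L\,\frac{\delta(\delta+\bar\rho_\delta)}\beta .
$$

Choose $\beta=\delta\sqrt{\delta+\bar\rho_\delta}$ and let $\delta\to0$. This proves (C.1).

**Step 4: Fisher information.** We now know that $\mathsf H(\nu\mid Y)/N\to S(\tau)$ for every $\tau>0$. By de Bruijn's identity, the derivative of the left side in $\tau$ is $\mathbb E|\nabla\log\pi|^2/2N$. This derivative is non-increasing in $\tau$, so the left side is concave.

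Derivatives of concave functions converge wherever the limit is differentiable. Since $2S'(\tau)=1/\epsilon^\star$, the third claim follows. Finally, integration by parts gives

$$
\mathbb E|\nabla\log\pi+\Sigma^{-1}\nu|^2=\mathbb E|\nabla\log\pi|^2-2\,\mathbb E\operatorname{tr}\Sigma^{-1}+\mathbb E\operatorname{tr}\Sigma^{-2}(Q+\tau I).
$$

By the third claim and (B.5), each of the three expectations on the right is $N/\epsilon^\star+o(N)$. This proves the second claim. ∎

## D The generalisation error: proof of Theorem 1

An invariant learner has the same error on $X$ as on $Y$. Its error is therefore at least the Bayes error given $Y$ and the training labels. We show that the learner (2.2) attains this Bayes error up to $o(1)$. With $Z$ in place of $Y$, the same argument proves the last sentence of the theorem.

Under $\mathcal G$, the law of $\nu_\mu$ given the other coordinates $\nu_{-\mu}$ is $\mathcal N(m_\mu,v_\mu)$, where

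$$
v_\mu=1/(\Sigma^{-1})_{\mu\mu}\in[\tau,L],\qquad m_\mu=\nu_\mu-v_\mu(\Sigma^{-1}\nu)_\mu .
$$

The samples are exchangeable, so Proposition C.1 gives, uniformly in $\mu$,

$$
\mathbb E\big(\partial_\mu\log\pi+(\Sigma^{-1}\nu)_\mu\big)^2\to0. \tag{D.1}
$$

### D.1 Regression

The learner (2.2) predicts $m_0$. The variable $\partial_0\log\pi$ has mean zero given $(Y,\nu_{-0})$, so

$$
\mathbb E[\nu_0\mid Y,\nu_{-0}]-m_0=v_0\,\mathbb E\big[\partial_0\log\pi+(\Sigma^{-1}\nu)_0\,\big|\,Y,\nu_{-0}\big].
$$

By (D.1) this tends to zero in $L^2$. This proves (a) for regression.

The error of $m_0$ is $\mathbb E[v_0^2(\Sigma^{-1}\nu)_0^2]$. By (B.5), $v_0\to\epsilon^\star$ in probability and $\mathbb E(\Sigma^{-1}\nu)_0^2\to1/\epsilon^\star$. The variable $(\Sigma^{-1}\nu)_0$ is Gaussian given $(C,Y)$ and has a bounded fourth moment. So the error converges to $\epsilon^\star$, which proves (b).

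### D.2 Classification

By (D.1), the one-dimensional log-Sobolev inequality and Pinsker's inequality,

$$
\mathbb E\,\mathrm{TV}\big(P(\nu_\mu\in\cdot\mid\nu_{-\mu}),\ \mathcal N(m_\mu,v_\mu)\big)\to0. \tag{D.2}
$$

We must pass from conditioning on $\nu_{-\mu}$ to conditioning on its signs.

Let $a_\mu^P$ be the $P$-probability of the observed sign $y_\mu$ given $\nu_{-\mu}$. Let $A^P_\mu$ be its $P$-probability given $y_{-\mu}$. Define $a_\mu^{\mathcal G}$ and $A_\mu^{\mathcal G}$ in the same way. Integrating over $\nu_\mu$ first shows that

$$
1/A^P_\mu=\mathbb E_P[1/a^P_\mu\mid y],\qquad 1/A^{\mathcal G}_\mu=\mathbb E_{\mathcal G}[1/a^{\mathcal G}_\mu\mid y]. \tag{D.3}
$$

For $M\ge2$ put $g_M(a)=\min(1/a,M)$. We compare the two expressions in (D.3) in three steps.

1. Let $a_\pm$ be the $P$-probabilities of the two signs given $\nu_{-\mu}$, and put $\eta_M=\limsup\mathbb P(\min(a_+,a_-)<1/M)$. By (D.2), $\mathbb Em_\mu^2=O(1)$ and $v_\mu\ge\tau$, we have $\eta_M\to0$ as $M\to\infty$. Moreover,
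$$\mathbb E\big[1/a^P_\mu-g_M(a^P_\mu)\big]=\mathbb E\sum_\pm(1-Ma_\pm)_+\le\eta_M+o(1).$$

2. The function $g_M$ is Lipschitz, so (D.2) gives $\mathbb E|g_M(a_\mu^P)-g_M(a_\mu^{\mathcal G})|\to0$.

3. The law $\mathcal G(\cdot\mid y)$ is a Gaussian restricted to an orthant, hence uniformly strongly log-concave. Talagrand's inequality and the chain rule give
$$\mathbb E\,\mathsf W_2^2\big(P(\cdot\mid y),\mathcal G(\cdot\mid y)\big)\le L\,\mathbb E\,\mathrm{KL}(P\|\mathcal G)=o(N).$$
On the orthant, $g_M(a_\mu^{\mathcal G})$ is a Lipschitz function of $m_\mu$. The linear map $\nu\mapsto(m_\mu)_\mu$ has bounded norm. Averaging over $\mu$ and using exchangeability,
$$\mathbb E\big|\mathbb E_P[g_M(a_0^{\mathcal G})\mid y]-\mathbb E_{\mathcal G}[g_M(a_0^{\mathcal G})\mid y]\big|\to0 .$$

Insert these estimates in (D.3), use $g_M(a)\le1/a$, and let $M\to\infty$. This gives $\mathbb E(1/A_0^P-1/A_0^{\mathcal G})_+\to0$, and hence $\mathbb E(A_0^{\mathcal G}-A_0^P)_+\to0$.

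Let $q^P$ and $q^{\mathcal G}$ be the two predictive probabilities of $y_0=+1$ given the training labels. Averaging the last estimate over $y_0$ yields

$$
\mathbb E\big[\min(q^P,1-q^P)\,|q^P-q^{\mathcal G}|\big]\to0 .
$$

Now $q^P$ is a conditional mean of $a_+$, so Markov's inequality gives $\mathbb P(q^P<1/2M)\le2\,\mathbb P(a_+<1/M)$. The same holds for $1-q^P$ and $a_-$. Since $\eta_M\to0$, we obtain $\mathbb E|q^P-q^{\mathcal G}|\to0$.

Thresholding $q^{\mathcal G}$ at $1/2$ has excess error at most $2\,\mathbb E|q^P-q^{\mathcal G}|$. This proves (a) for classification.

### D.3 Linear predictors

We prove (c) in a stronger form, which is needed for Theorem 3.

**Lemma D.1.** *Statement (c) holds for all $\alpha\in(0,1)$ and all $\Delta\ge0$, also for randomised activations.*

*Proof.* Note that $s>0$ even when $\Delta=0$, because a bounded activation is not linear.

Let $W'$ be the training block of $W$ and let $w=(W_{\mu0})_{\mu\ge1}$. The error of (2.3) is

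$$
\mathbb E\,a^\top(Q+\tau I)a,\qquad a=(1,\,-f(W')w).
$$

By induction on $l$, the training coordinates of $W^le_0$ are

$$
\sum_{j<l}(W^j)_{00}\,W'^{\,l-1-j}w. \tag{D.4}
$$

This relation is triangular. Hence $a^\top(Q+\tau I)a$ is a fixed polynomial in finitely many entries $(W^j)_{00}$ and $(W^jQW^l)_{00}$.

When $\Delta$ is large, (1.3) holds. Then (B.4), exchangeability and the moment bounds show that the errors in the models (1.1) and (1.2) differ by $o(1)$. This difference is a polynomial in $\sqrt\Delta$ whose degree does not depend on $p$. It tends to zero for all large $\Delta$, so its coefficients tend to zero. It therefore tends to zero for every $\Delta\ge0$.

It remains to treat the Gaussian model. For a polynomial $g$ with $\int g\,d\rho=1$, take

$$
f(\lambda)=-\int\frac{g(\lambda)-g(t)}{\lambda-t}\,\rho(dt).
$$

By (D.4) and (B.5), $|a-g(\tilde W)e_0|\to0$ in every $L^q$. So the error converges to $\int g^2(h+\tau)\,d\rho$. Let $g$ approximate $\epsilon^\star/(h+\tau)$ uniformly on the support of $\rho$. The limit then approaches $\epsilon^\star$. ∎

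## E Proofs of the applications

### E.1 Proof of Theorem 3

**Strict monotonicity.** Let $0<r<r'<1$. Realise the two Gaussian models as $Z'$ and $Z=Z'+\sqrt t\,\Gamma$, with $t>0$. Let $\Sigma'$ and $\Sigma$ be the matrices (2.2) of these models.

The score of $\nu$ given $Z$ is the conditional mean, given $(\nu,Z)$, of the score of $\nu$ given $Z'$. By Pythagoras and Proposition C.1,

$$
\frac1{\epsilon^\star(r')}-\frac1{\epsilon^\star(r)}=\lim\frac1N\mathbb E|(\Sigma'^{-1}-\Sigma^{-1})\nu|^2\ge\limsup\frac\tau N\,\mathbb E\|\Sigma^{-1}-M\|_F^2 ,
$$

where $M=M(Z')=\mathbb E[\Sigma^{-1}\mid Z']$. Projecting $\Sigma^{-1}$ onto the linear functions of $\Gamma$ gives

$$
\mathbb E\big[\|\Sigma^{-1}-M\|_F^2\,\big|\,Z'\big]\ge t\,\|\nabla M\|_{\rm HS}^2 .
$$

For orthogonal $A$ we have $M(AZ')=AM(Z')A^\top$. So for antisymmetric $\Omega$, the derivative of $M$ in the direction $\Omega Z'$ is $\Omega M-M\Omega$. Summing the squared norms over an orthonormal basis of antisymmetric matrices,

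$$
\|Z'\|^2\,\|\nabla M\|^2_{\rm HS}\ge N\,\big\|M-\tfrac1N(\operatorname{tr}M)I\big\|_F^2 .
$$

Suppose that $\epsilon^\star(r')\ge\epsilon^\star(r)$. Since $\|Z'\|^2=O_{\mathbb P}(N)$, the three displays place $\Sigma^{-1}$ within $o_{\mathbb P}(\sqrt N)$ of a scalar matrix in Frobenius norm. Then $h$ is constant $\rho$-almost everywhere. But $\mathbb E[\tilde W\mid C]=s^2I+\kappa_1^2Q$ and (B.5) give

$$
\int\lambda h\,d\rho-\int\lambda\,d\rho\int h\,d\rho=\kappa_1^2\,\alpha/\gamma>0 ,
$$

which is a contradiction.

**The inequality $r_{\max}>r$.** We have $r_{\max}\ge r$, with equality only if $\mathbb E[u\mid x]=\kappa_1x/(\kappa^2+\Delta)$. Since $|\sigma|\le1$, the law of $u$ given $x$ has density at most $e^{(2|x|+1)/\Delta}$ with respect to $\mathcal N(0,1)$. Talagrand's inequality gives

$$
\mathbb E[u\mid x]^2\le2(2|x|+1)/\Delta .
$$

As $\kappa_1\ne0$, this rules out equality. Part (a) follows.

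**The local layer.** Approximate $\mathbb E[u\mid x]$ in $L^2$ by a bounded, centred, piecewise linear function $T(x)$. Choose the approximation so that the squared correlation $r_T$ of $T(x)$ with $u$ exceeds $r'$, and rescale so that $|T|\le1$.

The transformed inputs follow the hidden manifold model with no additive noise and with the randomised activation $T(\sigma(u)+\sqrt\Delta\,\omega)$. By Lemma D.1, the predictors (2.3) approach the error $\epsilon^\star(r_T)$, which is smaller than $\epsilon^\star(r')$. ∎

### E.2 Proof of Proposition 4

Project the columns of $\Phi$, $Y$ and $Z$ onto a subspace of dimension $N'=N-d$ orthogonal to the columns of $C$. Call the results $\Phi'$, $Y'$ and $Z'$, and put $\alpha'=\alpha-\gamma$. The entries of $Z'$ are i.i.d. $\mathcal N(0,s^2)$.

A column of $\Phi$ is a sign pattern of $N$ hyperplanes in $\mathbb R^d$, so it takes at most $(eN/d)^d$ values [29]. Hence $I(\Phi;Y')\le pd\log(eN/d)$. By data processing,

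$$
\mathrm{KL}(Y\|Z)\ \ge\ \mathrm{KL}(Y'\|Z')\ \ge\ \mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y'\mid\Phi)\,\|\,\mathrm{Law}(Z')\big)-pd\log(eN/d). \tag{E.1}
$$

We check the hypotheses of (F4) for $\Phi'$. By (B.1) and (B.2), whose proofs do not use smoothness, the covariance of its columns has bounded norm and limiting spectrum $\delta_{\kappa_\star^2}$. For a smooth activation, bounded quadratic forms have variance $O(N)$ by the Poincaré inequality. Approximating $\operatorname{sign}$ in $L^2$ then gives variance $o(N^2)$.

The second and fourth central moments of $\mathrm{MP}_{\alpha'}$ are $\alpha'$ and $2\alpha'^2+\alpha'^3\le3\alpha'^2$. By Hölder's inequality, its first absolute central moment is at least $\sqrt{\alpha'/3}$. So $A=\Phi'\Phi'^\top-\kappa_\star^2pI$ satisfies

$$
\mathbb E\operatorname{tr}|A|\ge(1-o(1))\,\kappa_\star^2N'p\sqrt{\alpha'/3}.
$$

Given $\Phi$, consider the statistic

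$$
J(y)=s^{-2}\operatorname{tr}\big[\operatorname{sign}(A)\,(yy^\top-s^2pI)\big].
$$

We have $\mathbb E[J(Y')\mid\Phi]=s^{-2}\operatorname{tr}|A|$. For $0\le t\le1/4$, the chi-square moment generating function gives $\log\mathbb Ee^{tJ(Z')}\le2t^2N'p$.

By the Donsker–Varadhan inequality, the first term on the right of (E.1) is at least $t\,s^{-2}\,\mathbb E\operatorname{tr}|A|-2t^2N'p$. The choice $t=\kappa_\star^2\sqrt{\alpha'/3}/(4s^2)$ makes this at least

$$
(1-o(1))\,\frac{\kappa_\star^4\,\alpha'^2}{24\,s^4}\,p^2 .
$$

Substituting in (E.1) proves the proposition. ∎
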